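# Bounds with Bounded Auxiliary Alphabets Miss the Secrecy Capacity of the Wire-Tap Channel with a Helper by an Unbounded Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**—Marina, Yagi and Poor proposed a larger rate-equivocation region for the wire-tap channel with a helping interferer by adding an auxiliary random variable. We ask how far such improvements can go. A bound is called finite-letter if it is definable in the real exponential field, as is every bound of the usual kind with a fixed number of channel uses and bounded auxiliary alphabets. Two explicit families of channels with fixed alphabets are analyzed. In the first, the sender's encoder is deterministic, and the secrecy capacity is positive exactly when a rotation angle is rational. Hence, under deterministic encoding, every finite-letter inner bound gives secrecy rate zero on some channel of positive secrecy capacity, and there is a single channel whose capacity-equivocation region is not finite-letter. In the second, stochastic encoding is allowed, and an iterated limit of the normalized secrecy capacity is the indicator function of the rationals. Hence no finite-letter inner or outer bound stays within a constant factor of the secrecy capacity.

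**Index Terms**—Wire-tap channel, helping interferer, rate-equivocation region, secrecy capacity, single-letter characterization.

## I. Introduction

In this paper we construct examples that limit what can be gained by refining the known bounds for secure cooperative communication. The model is the wire-tap channel of Wyner [1] and Csiszár and Körner [2] with a second transmitter, the helper, which does not know the message. Lai and El Gamal [3] showed that a dummy codeword from the helper can raise the secrecy rate. Tang et al. [4] let the receiver leave that codeword undecoded, and gave computable upper bounds. Marina, Yagi and Poor [5] added a layer $Q_1$, decoded by both the receiver and the eavesdropper, so as to recover the region of [2] when the helper is silent. Structured codes give further gains on Gaussian channels [6].

One could go on adding auxiliary variables, algebraic structure or channel uses. We show that, as long as their number and alphabets are bounded in terms of the channel alphabets, the result cannot stay within a constant factor of the secrecy capacity. The sender's encoder is defined in [5] as a deterministic map, whereas the codes built there randomize, so we treat both models. For deterministic encoding, such bounds cannot even tell when the secrecy capacity is positive. For stochastic encoding, they are off by an unbounded factor on channels of small capacity.

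Negative results of other kinds are known. Agarwal [7] excluded a class of finite-letter formulas for channels with memory. Wydaeghe [8] proves, and surveys, recent uncomputability results for relay and interference networks. These concern exact values or additive errors. A multiplicative gap is a different phenomenon: the sum capacity of a two-user interference or broadcast channel is always within a factor two of a single-user capacity. Without cardinality bounds, single-letter descriptions exist for broad classes of networks [9], [10], so some restriction on the formulas is needed. Etkin and Ordentlich [11] found that the rationality of real gains affects Gaussian degrees of freedom. Khan [12] used o-minimality to show that a point-to-point capacity is piecewise analytic; we use it to exclude formulas.

Section II fixes the model. Sections III and IV treat deterministic and stochastic encoding. Section V evaluates the region of [5] and notes an error in it, and Section VI concludes. The longer proofs are in the appendices.

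## II. Preliminaries

### A. The Wire-Tap Channel with a Helping Interferer

The channel $P(y,z|x_1,x_2)$ is memoryless and has finite alphabets. The sender maps a message $W$, uniform on $M_1$ values, to $X_1^N$. The helper sends an arbitrary random sequence $X_2^N$ independent of $(W,X_1^N)$. Any such sequence can be approximated in total variation by a function of a uniform dummy message. The receiver observes $Y^N$ and the eavesdropper observes $Z^N$. Information is in bits except in Appendix A.

**Definition 1.** A pair $(R_1,R_{\rm e})$ is *achievable* if there are codes with vanishing error probability such that
$$\tfrac1N\log M_1\to R_1,\qquad \liminf \tfrac1N H(W|Z^N)\ge R_{\rm e}.$$
The *secrecy capacity* is the supremum of the $R$ for which $(R,R)$ is achievable. It is denoted by $C_{\rm d}$ if the sender's encoder must be deterministic, and by $C_{\rm s}$ if it may be stochastic.

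The set of achievable pairs is closed, by the usual diagonal argument.

### B. Known Rate-Equivocation Regions

For distributions $P_{Q_1}P_{U_1|Q_1}P_{X_1|U_1}P_{U_2}P_{X_2|U_2}$, put
$$R_1'=I(U_1;Y|U_2Q_1),\qquad R_2'=\min\{I(U_2;Y|Q_1),I(U_2;Z|U_1)\}.$$
The region of [5] is the convex hull of two families of pairs with $0\le R_{\rm e}\le R_1$. In the first,
$$R_1\le R_1'+\min\{I(Q_1;Y|U_2),I(Q_1;Z|U_2)\},\tag{1}$$
$$R_{\rm e}\le R_1'+R_2'-\min\{I(U_1;Z|U_2Q_1)+I(U_2;Y|Q_1),\ I(U_1U_2;Z|Q_1)\}.\tag{2}$$
In the second,
$$R_1\le I(U_1;Y),\qquad R_{\rm e}\le I(U_1;Y|Q_1)-I(U_1;Z|Q_1).\tag{3}$$
A negative bound on $R_{\rm e}$ is read as zero.

### C. Finite-Letter Bounds

**Definition 2.** Fix the four alphabets. A set of rate pairs, or a function of the channel matrix, is *finite-letter* if it is definable by a first-order formula over $(\mathbb R,+,\cdot,<,\exp)$ with real constants.

Entropies on fixed alphabets are definable. So are Markov conditions, suprema and infima over distributions on fixed alphabets, convex hulls and limits. The definition therefore covers every inner or outer bound of the usual kind with bounded auxiliary alphabets, and its extension to any fixed number of channel uses. We use two theorems.

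* **(F1)** (Wilkie [13].) A definable subset of $\mathbb R$ is a finite union of points and intervals. In particular, if it is dense in an interval, it omits only finitely many points of that interval.
* **(F2)** (van den Dries and Miller [14].) For each definable $f:\mathbb R\to\mathbb R$ there is an $n$ such that $f(x)\le\exp_n(x)$ for all large $x$, where $\exp_n$ is the $n$-fold iterate of $\exp$.

## III. An Example for Deterministic Encoding

Let $\mathbb T=\mathbb R/\mathbb Z$. Take $\mathcal X_1=\{0,1\}$ and $\mathcal X_2=\mathcal Y=\mathcal Z=\{0,\frac13,\frac23\}\subset\mathbb T$. For angles $\theta,\theta'\in\mathbb T$, let the outputs be conditionally independent with
$$\begin{aligned}P(z|x_1,x_2)&=\tfrac13\big[1+\cos2\pi(z-x_2-\theta x_1)\big],\\ P(y|x_1,x_2)&=\tfrac13\big[1+\tfrac14\cos2\pi(y-x_2-\theta' x_1)\big].\end{aligned}\tag{4}$$

**Proposition 1.** *For channel (4), $C_{\rm d}>0$ if and only if $\theta'$ lies outside the closure of $\mathbb Z\theta$ in $\mathbb T$. In particular, for irrational $\theta'$, $C_{\rm d}>0$ if and only if $\theta$ is rational.*

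*Proof:* See Appendix A. ∎

For a set $\mathcal R$ of rate pairs, define the least leakage at rate $R$ by
$$\ell_{\mathcal R}(R)=\inf\{R-R_{\rm e}:(R,R_{\rm e})\in\mathcal R\},\qquad \inf\emptyset=\infty.$$

**Theorem 1.** *Consider deterministic encoding on alphabets of sizes $(2,3,3,3)$.*

*(i) Let $F\ge0$ be finite-letter. If $F\le C_{\rm d}$ on all channels, then $F=0<C_{\rm d}$ on infinitely many. If $F\ge C_{\rm d}$ on all channels, then $C_{\rm d}=0<F$ on infinitely many.*

*(ii) There is one channel, with capacity-equivocation region $\mathcal C$, such that every finite-letter $\mathcal R\subseteq\mathcal C$ satisfies*
$$\liminf_{R\to0}\ \ell_{\mathcal C}(R)/\ell_{\mathcal R}(R)=0.$$
*In particular, $\mathcal C$ is not finite-letter.*

*Proof:* Fix an irrational $\theta'$ and let $\theta\in(0,\frac12)$. The channel is a semialgebraic function of $\cos2\pi\theta$, which we use as the parameter.

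(i) In the first case, the definable set $\{F=0\}$ contains the parameters of all irrational $\theta$. In the second, $\{F>0\}$ contains those of all rational $\theta$. By (F1), the set in question omits only finitely many parameters. Now apply Proposition 1.

(ii) For each $q$, the scheme of Appendix A-1 induces a memoryless channel over blocks of length $q$. It supports some rate $r_q\in(0,1/q)$ to the receiver, whatever $\theta$ is. The capacity of the induced channel to the eavesdropper bounds the leakage. It is continuous in $\theta$ and vanishes at the multiples of $1/q$. Hence
$$\ell_{\mathcal C}(r_q)\le1/\exp_q(1/r_q)$$
on an open neighbourhood of these multiples. By Baire's theorem, some irrational $\theta$ lies in infinitely many of these neighbourhoods.

For this $\theta$, Proposition 1 and closedness give $\ell_{\mathcal R}(R)\ge\ell_{\mathcal C}(R)>0$ for all $R>0$. By (F2), $\ell_{\mathcal R}(R)\ge1/\exp_n(1/R)$ for some $n$ and all small $R$. Letting $R=r_q$ along the chosen values of $q$ proves the claim. ∎

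## IV. An Example for Stochastic Encoding

Randomization lets the sender absorb small leaks, so a different example is needed. In it, the eavesdropper samples the sender's input almost as often as the receiver does.

Let $\theta,\omega\in(0,\frac12)$, $\eta\in(0,\frac14)$ and $0<\epsilon\le\gamma<\frac14$, and put $\epsilon'=(1-\eta)\epsilon$. The inputs are $X_1\in\{0,1\}$ and $X_2=(\sigma,J,E)\in\{0,1\}^3$. Let
$$I_0=[\omega,1-\theta],\qquad I_1=[1-\theta,1],$$
and let $x(X_2)$ be the left endpoint of $I_J$ if $E=0$ and its right endpoint if $E=1$. All random choices below are independent, and a symbol that is not observed is an erasure.

* The receiver observes $(\sigma,J)$ with probability $\gamma$. With probability $\epsilon$ it also gets a *masked look*: a fair coin, shown to the receiver, decides whether it observes $X_1\oplus\sigma$ or $X_1\oplus J$.
* The eavesdropper always observes $V=(X_1\oplus\sigma,V')$, where $V'$ is a bit with
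$$\Pr(V'=1|X_1,X_2)=x(X_2)+X_1(\theta-J).$$
With probability $\epsilon'$ it also observes $X_1$.

The alphabets have sizes $(2,8,25,12)$. Sending $X_1=1$ rotates the mean of $V'$ by $\theta$ modulo one.

**Proposition 2.** *Consider this channel with stochastic encoding.*

*(i) Every achievable pair has $R_{\rm e}\le\eta\epsilon$. If $\theta=k/q$ and $\omega\le1/q$, then for all $\eta,\gamma$ we have $C_{\rm s}/(\eta\epsilon)\to1$ as $\epsilon\to0$.*

*(ii) Let $\theta$ be irrational, and fix $\omega$ and $\rho>0$. For every sufficiently small $\eta$ there is a $\gamma_0>0$ such that, whenever $\epsilon\le\gamma\le\gamma_0$, every achievable pair has $R_{\rm e}\le\rho\eta\epsilon$.*

*Proof:* See Appendices B and C. ∎

The idea of (ii) is as follows. The receiver keeps its small advantage only where it can predict both masks. There the mean of $x(X_2)$ is confined to $[\omega,1]$, and no orbit of an irrational rotation stays in that set. This lets the eavesdropper estimate the sender's input up to a bounded term that is independent of the sender. Its own samples of $X_1$ then let it discard that term.

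**Theorem 2.** *Let $F\ge0$ be finite-letter on alphabets of sizes $(2,8,25,12)$, and let $K\ge1$. If $F\le C_{\rm s}$ on all channels, then $KF<C_{\rm s}$ on some channel. If $F\ge C_{\rm s}$ on all channels, then $F>KC_{\rm s}$ on some channel.*

*Proof:* On the family above, put
$$f(\theta)=\limsup_{\omega\to0}\ \limsup_{\eta\to0}\ \limsup_{\gamma\to0}\ \limsup_{\epsilon\to0}\ \frac{F}{\eta\epsilon}.$$
With $C_{\rm s}$ in place of $F$, Proposition 2 shows that this equals 1 at rational $\theta$ and 0 at irrational $\theta$. The transition probabilities are polynomials in the parameters, so $\{f=0\}$ and $\{f\ge1\}$ are definable.

If $F\le C_{\rm s}$, then $f$ vanishes at all irrationals, and so at some rational by (F1). This excludes $KF\ge C_{\rm s}$ holding everywhere. If $F\ge C_{\rm s}$, then $f\ge1$ at all rationals, and so at some irrational. This excludes $F\le KC_{\rm s}$ holding everywhere. ∎

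## V. A Note on the Region with a Common Layer and on the Deaf Interferer

For the region (1)–(3), the gap can be seen directly and without cardinality bounds.

**Proposition 3.** *On the channel of Section IV, every pair in the region (1)–(3) has $R_{\rm e}\le\frac32\gamma\epsilon$.*

*Proof:* Put $\alpha=I(U_1;X_1|Q_1)$ and $\beta=I(U_1;X_1\oplus\sigma|U_2Q_1)$. Conditioning on the erasures and the coin gives
$$R_1'\le\tfrac{1+\gamma}2\epsilon\alpha+\tfrac\epsilon2\beta\le\epsilon'\alpha+\tfrac\epsilon2\beta\le I(U_1;Z|U_2Q_1).$$
So the first term of the minimum in (2) gives no positive equivocation. Neither does (3), by the same inequality with $U_2$ absorbed into the helper's randomness.

The second term of the minimum gives
$$R_{\rm e}\le\min\{I(U_1U_2;Y|Q_1)-I(U_1U_2;Z|Q_1),\ R_1'-I(U_1;Z|Q_1)\}.$$
If this is positive, then $\beta\le I(U_1U_2;Z|Q_1)<I(U_1U_2;Y|Q_1)\le3\gamma$. Since $I(U_1;Z|Q_1)\ge\epsilon'\alpha$, the second entry is at most $\epsilon\beta/2\le\frac32\gamma\epsilon$. ∎

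For rational $\theta$ and small $\omega$, the region thus attains at most a fraction $3\gamma/(2\eta)+o(1)$ of $C_{\rm s}$ as $\epsilon\to0$. This fraction can be made arbitrarily small.

**Remark 1.** With $R_1$ the actual rate of the code, as in Definition 1, the region (1)–(2) also contains pairs that are not achievable. Let $X_1=(A',A'')$ be two bits, let $X_2$ be one bit, and let
$$Y=(A'\oplus X_2,A''),\qquad Z=(A',A''\oplus X_2).$$
Uniform inputs with $Q_1=A'$ and $U_t=X_t$ put $(2,1)$ in the region. But every reliable code satisfies
$$H(W|Z^N)\le H(X_2^N)+o(N),\qquad H(W)\le2N-H(X_2^N)+o(N).$$
The first bound holds because $(Z^N,X_2^N)$ determines $Y^N$, and the second because $H(Y^N|X_1^N)=H(X_2^N)$. Hence $R_1+R_{\rm e}\le2$. Giving the helper a constant observation, the same example disproves the region conjectured for the deaf interferer in [5, Appendix D].

**Remark 2.** The helper channel is a special case of the deaf-interferer and relay-eavesdropper channels (constant observation at the helper). It is also a special case of the multiple access wire-tap channel (second rate zero) and of the broadcast channel with a helper in [5, Section V] (common rate zero). Theorem 2 therefore applies to the sender's secrecy rate in all of them.

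## VI. Conclusion

No bound with bounded auxiliary alphabets approximates the secrecy capacity of the wire-tap channel with a helper within a constant factor, even when the sender is binary. Under deterministic encoding, such bounds fail to detect positivity, and there is one channel whose region none of them describes. For stochastic encoding we have proved only the multiplicative gap.

## Appendix A: Proof of Proposition 1

For $r,s\in[0,1]$, averaging over $z\in\{0,\frac13,\frac23\}$ or over $z\in\mathbb T$ gives
$$\operatorname{av}_z\,[1+r\cos2\pi(z-x)][1+s\cos2\pi(w-z)]=1+\tfrac{rs}2\cos2\pi(w-x).\tag{5}$$

### 1) Achievability

If $\theta'$ is outside the closure of $\mathbb Z\theta$, then there is a $q$ with $q\theta=0$ and $q\theta'\ne0$ in $\mathbb T$. In each block of length $q$, the sender repeats a bit $a$. The helper draws a fresh $\xi$ uniformly from the multiples of $1/q$ and sends i.i.d. letters with law $\frac13[1+\cos2\pi(x_2-\xi)]$.

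By (5), given $(a,\xi)$, the eavesdropper's letters are i.i.d. with a law that depends only on $\xi+\theta a$. This point is uniform on the multiples of $1/q$ for either $a$, so nothing leaks. At the receiver, (5) gives
$$\mathbb E\big[e^{2\pi \mathrm i(Y_1+\dots+Y_q)}\,\big|\,a\big]=16^{-q}e^{2\pi \mathrm i q\theta'a},$$
which depends on $a$. The induced memoryless channel to the receiver therefore has positive capacity, and ordinary deterministic codes for it are perfectly secret.

### 2) Converse

We use nats, and $h$ denotes differential entropy on $\mathbb T^N$. Write $A=X_1^N$. Let $\Xi$ be $X_2^N$ plus i.i.d. noise of density $1+\frac12\cos2\pi x$.

By (5), $\Xi+\theta A$ can be simulated from $Z^N$, and $Y^N$ can be simulated from $\Xi+\theta'A$. Since $A$ is a function of $W$, perfect secrecy gives
$$\Delta:=h(\Xi+\theta A)-h(\Xi)\le I(W;Z^N)=o(N),\tag{6}$$
while
$$I(W;Y^N)\le h(\Xi+\theta'A)-h(\Xi).\tag{7}$$

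We need three inequalities. The first is the continuity argument of Polyanskiy and Wu [15]. The other two are sumset inequalities of the kind in [16], and our treatment of multiples is adapted from [17]. Write $\|\cdot\|$ for the distance to zero in $\mathbb T$, and put $D=\theta A$.

*(a)* Let $X$ be $\Xi$ plus a variable independent of the noise, and let $\|X_i'-X_i\|\le s$ for all $i$. The density $f$ of $X$ is a mixture of translates of the noise density, so $\ln f$ is $2\pi$-Lipschitz in each coordinate. Hence
$$h(X')\le-\mathbb E\ln f(X')\le h(X)+2\pi sN.$$

*(b)* Let $S_k$ be a sum of $k$ fresh independent copies of $D$. Then $h(\Xi+S_k)\le h(\Xi)+k\Delta$. Indeed, each increment is $I(D;\Xi+S_l+D)\le I(D;\Xi+D)=\Delta$.

*(c)* Let $X,V,D$ be independent, with $X,V$ of bounded density. Then
$$h(X-(l+1)D)\le h(X+V-lD)+h(V+D)-h(V).$$
To see this, put $P=V+D$ and $Q=X+V-lD$. Since $Q-P$ is a function of $(X,D)$,
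$$h(P)+h(Q)\ge h(Q-P)+h(P|Q-P)\ge h(Q-P)+h(V).$$

Now fix integers $j,m\ge1$ and $s\in(0,1)$, and let $G$ be independent and uniform on $[0,s]^N$. The entropies $h(G+S_k)$ are nondecreasing in $k$ and lie in $[N\ln s,0]$. So for some $k<m$, the variable $V=G+S_k$ satisfies
$$h(V+D)-h(V)\le\tfrac Nm\ln\tfrac1s.$$
Apply (c) $j$ times with independent copies $V_1,\dots,V_j$ of $V$, and then apply (a) and (b):
$$\begin{aligned}h(\Xi-jD)&\le h(\Xi+V_1+\dots+V_j)+\tfrac{jN}m\ln\tfrac1s\\&\le h(\Xi)+jm\Delta+2\pi jsN+\tfrac{jN}m\ln\tfrac1s.\end{aligned}$$
By (a) again, $h(\Xi+\theta'A)\le h(\Xi-jD)+2\pi\|\theta'+j\theta\|N$. Combine these bounds with (6), (7) and Fano's inequality, and let $N\to\infty$, then $m\to\infty$, then $s\to0$. This gives
$$C_{\rm d}\le2\pi\|\theta'+j\theta\|\quad\text{for every }j\ge1.$$
The points $-j\theta$ are dense in the closure of $\mathbb Z\theta$. Hence $C_{\rm d}=0$ when $\theta'$ lies in that closure. ∎

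## Appendix B: Proof of Proposition 2(i)

A *$t$-sample* is a random subset of $\{1,\dots,N\}$ that contains each index independently with probability $t$. Unless stated otherwise, it is independent of all variables introduced before it. Write $X[R]=(R,X_R)$.

Put $A=X_1^N$ and, for a fixed set $\mathcal S$, put $\Psi(\mathcal S)=H(W|A_{\mathcal S})$. Adding one index to $\mathcal S$ lowers $\Psi$ by an amount in $[0,1]$. Let $S$ be the $\epsilon'$-sample on which the eavesdropper sees $A$, and let $S_Y$ be the $\epsilon$-sample of masked looks. Coupling them so that $S\subseteq S_Y$ gives
$$H(W|Z^N)\le\mathbb E\Psi(S)\le\mathbb E\Psi(S_Y)+\eta\epsilon N\le H(W|Y^N)+\eta\epsilon N.$$
Hence $R_{\rm e}\le\eta\epsilon$.

Now let $\theta=k/q$ and $\omega\le1/q$, and use blocks of length $n=\lceil\epsilon^{-1/2}\rceil$. In each block the sender repeats a fair bit $U$. The helper draws a fair bit $\sigma$ and a point $\xi$ uniform on $\{1/q,\dots,q/q\}$. It sets $J=0$ if $\xi\le1-\theta$ and $J=1$ otherwise. It keeps $(\sigma,J)$ fixed over the block and draws the bits $E$ i.i.d. so that $x(X_2)$ has mean $\xi$.

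The map $\xi\mapsto\xi+\theta-J$ permutes the $q$ points, so $V^n$ is independent of $U$. Therefore $I(U;Z^n)\le n\epsilon'$. The receiver learns $U$ if it sees $(\sigma,J)$ once and gets one masked look, so
$$I(U;Y^n)\ge[1-(1-\gamma)^n][1-(1-\epsilon)^n]=(1-o(1))n\epsilon.$$
By [2], the rate $I(U;Y^n)-I(U;Z^n)$ per block is achievable with perfect secrecy. Hence $C_{\rm s}\ge\epsilon-\epsilon'-o(\epsilon)$. ∎

## Appendix C: Proof of Proposition 2(ii)

We keep the notation of Appendix B. Write $\operatorname{av}$ for the average over $i\in\{1,\dots,N\}$, TV for total variation distance, and $h_2$ for binary entropy. For a $u$-sample $R$, the chain rule reads
$$H(X_R|R,\Omega)=uN\operatorname{av}H(X_i|X[R_{<i}],\Omega),\tag{8}$$
where $R_{<i}=R\cap[1,i-1]$. The same identity holds for mutual information.

### 1) Two Lemmas

The first lemma is a form of the pinning lemma of Montanari [18] and Raghavendra and Tan [19].

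**Lemma 1.** *For each $\delta\in(0,\frac14]$ there is a $K(\delta)$ with the following property. Let the letters of $X$ take at most 16 values, let $\Omega$ be a finite random variable, and let $0<t_0\le1/K(\delta)$. Then there is a $t\in[t_0,K(\delta)t_0]$, with $t\le\delta$, such that for a $t$-sample $R$ and every random variable $L$,*
$$I(X;L|\Omega,X[R])\le tN/\delta\quad\Longrightarrow\quad\operatorname{av}I(X_i;L|\Omega,X[R])\le\delta.$$

By Pinsker's inequality, such an $L$ changes the conditional law of $X_i$ by at most $\sqrt\delta$ in expected TV, averaged over $i$.

*Proof:* Put $b=1+2/\delta^2$, $m=\lceil8/\delta\rceil$ and $K(\delta)=b^m$. Let $g(t)=\operatorname{av}H(X_i|\Omega,X[R])$ for a $t$-sample $R$. This function is nonincreasing with values in $[0,4]$. So some $t=t_0b^k$ with $k<m$ satisfies $g(t)-g(bt)\le\delta/2$, and $t\le1/b\le\delta$.

Put $\Omega'=(\Omega,X[R])$, and let $R'$ be a $u$-sample with $u=2t/\delta^2$. Using (8) twice,
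$$\begin{aligned}uN\operatorname{av}H(X_i|\Omega',L)&\ge H(X_{R'}|R',\Omega',L)\\&\ge H(X_{R'}|R',\Omega')-tN/\delta\\&\ge uN\big(g(bt)-\delta/2\big).\end{aligned}$$
Hence $\operatorname{av}H(X_i|\Omega',L)\ge g(t)-\delta$. ∎

For $a\in[0,1]$ and a law $p$ on $\mathcal X_2$, let $\Gamma(a,p)$ be the law of $V$ when $X_1\sim\mathrm{Bern}(a)$ and $X_2\sim p$ are independent. Measure the uncertainty of the two masks by
$$c(p)=\min_s p(\sigma=s)+\min_j p(J=j)\in[0,1].$$

**Lemma 2.** *Let $\theta$ be irrational. There are continuous functions $\varphi$ and $\nu$, depending only on $(\theta,\omega)$, such that for every $\kappa>0$ there is a $\Lambda\ge1$ with*
$$|\varphi(\zeta)-a-\nu(p)|\le\kappa+\Lambda\big[c(p)+\mathrm{TV}(\zeta,\Gamma(a,p))\big]$$
*for all $a$, all $p$ and all laws $\zeta$ of $V$.*

*Proof:* Let $\chi:\mathbb T\to[0,1]$ be continuous, equal to 1 on $[\omega,1]$ and to 0 on $[\omega/3,2\omega/3]$. Put
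$$\Phi(x)=-\sum_{k\ge0}\prod_{l=0}^k\chi(x+l\theta).$$
Every orbit of the irrational rotation enters $[\omega/3,2\omega/3]$ within a bounded number of steps. So the sum is finite and $\Phi$ is continuous. Moreover $\Phi(x+\theta)=\Phi(x)+1$ for $x\in[\omega,1]$.

Let $\zeta_{sv}$ be the probability of $V=(s,v)$, and let $\zeta_s=\zeta_{s0}+\zeta_{s1}$. Define
$$\varphi(\zeta)=\sum_s\zeta_s\Phi(\zeta_{s1}/\zeta_s),\qquad\nu(p)=\Phi(\bar x),\qquad\bar x=\mathbb E_p\,x(X_2),$$
where terms with $\zeta_s=0$ are zero. Both functions are continuous.

If $c(p)=0$, then $\sigma$ and $J$ are constant, so
$$\varphi(\Gamma(a,p))=(1-a)\Phi(\bar x)+a\Phi(\bar x+\theta)=a+\nu(p).$$
The left side of the claimed inequality therefore vanishes wherever the bracket does. Compactness gives $\Lambda$. ∎

### 2) Choice of Constants

Fix $\kappa\in(0,\frac12]$, take $\Lambda$ from Lemma 2, and put $\lambda=\kappa/\Lambda$. Choose $\eta$, then $\delta$, then $\gamma$ so that
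$$\eta\le\lambda^6,\quad4K(\kappa^2)\eta\le\kappa^2;\qquad\delta\le\lambda^2,\quad h_2(\sqrt\delta)\le\kappa\eta;\qquad\gamma\le1/K(\delta).$$
Constants in $O(\cdot)$ depend only on $(\theta,\omega)$. We show that every code satisfies
$$H(W|Z^N)\le2H(W|Y^N)+O(\kappa^{1/4})\,\eta\epsilon N.\tag{9}$$
Fano's inequality and a small choice of $\kappa$ then prove the proposition.

### 3) What the Eavesdropper Can Estimate

Write $B=X_2^N$. Apply Lemma 1 to $X=(A,B)$ with trivial $\Omega$ and $t_0=\gamma$. Call the resulting density $t$ and the sample $R$, and put
$$\Pi=X[R],\qquad M=B[R],\qquad a_i=\Pr(A_i=1|A[R]),\qquad p_i=P_{B_i|M}.$$
Also put $c_i=c(p_i)$ and $\nu_i=\nu(p_i)$. The variable $M$ is independent of $(W,A)$. Given $\Pi$, the sequences $A$ and $B$ are independent, so $V_i$ has conditional law $\Gamma(a_i,p_i)$.

Let $R'$ be a $u$-sample with $u=t/(4\delta)$, and put $L_i=V[R'_{<i}]$. By (8),
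$$uN\operatorname{av}I(V_i;\Pi|L_i)\le H(X_R|R)\le4tN,$$
so this average is at most $16\delta$. By data processing and Lemma 1 with $L=X[R']$, we also have $\operatorname{av}I(V_i;L_i|\Pi)\le\delta$.

By Pinsker's inequality, both $\zeta_i=P_{V_i|L_i}$ and $\Gamma(a_i,p_i)$ are close to $P_{V_i|L_i,\Pi}$. Their expected TV distance from each other is at most $5\sqrt\delta$ on average. Put $\phi_i=\varphi(\zeta_i)$, which is a function of $(Z^N,R')$. Lemma 2 gives
$$\operatorname{av}\mathbb E\big(|\phi_i-a_i-\nu_i|-\Lambda c_i\big)^+\le6\kappa.\tag{10}$$

### 4) Uncertain Masks Act as Erasures

Given $M$, let $\tilde S$ contain each $i$ independently with probability $\epsilon(1-c_i)$. We claim that
$$\mathbb E\Psi(\tilde S)\le H(W|Y^N)+\kappa\eta\epsilon N.\tag{11}$$

Since $t\ge\gamma$, replacing the receiver's sample of $(\sigma,J)$ by $M$ can only help it. For $i\in S_Y$, let $D_i$ be the mask in use. As in Marton's coupling [20], go through $S_Y$ in increasing order. At each step draw $D_i^*$ from the law of $D_i$ given only $M$ and the coin, maximally coupled with $D_i$ given the past. Given $M$, $S_Y$ and the coins, the $D_i^*$ are then independent.

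Apply Lemma 1 with $L=B[S_Y]$, which carries at most $3\epsilon N$ bits about $X$. It bounds the average mismatch probability by $\sqrt\delta$. The mismatch pattern therefore has entropy at most $\epsilon Nh_2(\sqrt\delta)\le\kappa\eta\epsilon N$ given $S_Y$. Replacing the masks $D_i$ by $D_i^*$ raises the receiver's equivocation by no more than this.

Finally, a bit whose rarer value has probability $q$ can be realized as a fresh fair bit with probability $2q$, and as its likelier value otherwise. Averaging over the coin, index $i$ gets a look of the second type with probability $\epsilon(1-c_i)$. The modified observation can thus be simulated from $A[\tilde S]$ and variables independent of $(W,A)$. This proves (11).

### 5) The Receiver Has No Advantage Where the Masks Are Uncertain

Put $s=\eta/\lambda$ and $r=\lceil\lambda^{-3}\rceil$. Given $M$, draw independent sets $S^{(1)},\dots,S^{(r)}$, each containing $i$ independently with probability $\epsilon(1-sc_i)$.

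The squared increments of the martingale $\mathbb E[c_i|S^{(1)},\dots,S^{(k)}]$ have total expectation at most 1. So for some $k<r$, with $G=(S^{(1)},\dots,S^{(k)})$ and $S^*=S^{(k+1)}$, we have
$$\operatorname{av}\mathbb E(\hat c_i-\bar c_i)^2\le\lambda^3,\qquad\text{where }\ \bar c_i=\mathbb E[c_i|G],\quad\hat c_i=\mathbb E[c_i|G,S^*_{<i}].$$
Compare each $S^{(l)}$ with an $\epsilon$-sample, and bound divergence by $\chi^2$-divergence. This gives
$$I(M;G)\le2r\epsilon s^2N\le4\kappa\eta\epsilon N.\tag{12}$$
Let $\mathcal P=\{i:\bar c_i\le2\lambda\}$, which is a function of $G$. Then $\operatorname{av}\mathbb E[c_i1\{i\in\mathcal P\}]\le2\lambda$, and (10) gives
$$\operatorname{av}\mathbb E\big[|\phi_i-a_i-\nu_i|\,1\{i\in\mathcal P\}\big]\le8\kappa.\tag{13}$$

The set $\mathcal E=\{i\notin\mathcal P:\hat c_i<\lambda\}$ has expected size at most $\lambda N$, by Chebyshev's inequality. We can realize the law of $(G,S^*)$ with i.i.d. uniform variables $\xi_i$ independent of $G$, by putting $i$ in $S^*$ when $\xi_i\le\epsilon(1-s\hat c_i)$. Let
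$$S'=\{i:\xi_i\le\epsilon'\},\qquad T_0=\{i:\epsilon'<\xi_i\le\epsilon\}.$$
Since $s\hat c_i\ge\eta$ outside $\mathcal P\cup\mathcal E$,
$$S^*\subseteq S'\cup(T_0\cap\mathcal P)\cup(T_0\cap\mathcal E).$$
Membership of $i$ in $\mathcal E$ is decided before $\xi_i$ is drawn, so $\mathbb E|T_0\cap\mathcal E|\le\lambda\eta\epsilon N$.

Let $T'$ be a $2\eta\epsilon$-sample. Given $G$, the set $S\cup(T'\cap\mathcal P)$ stochastically dominates $S'\cup(T_0\cap\mathcal P)$. Given $M$, the set $S^*$ stochastically dominates $\tilde S$. Put
$$\tilde A_i=A_i1\{i\in\mathcal P\},\qquad Q=(G,A[S]).$$
The two properties of $\Psi$ and (11) now give
$$H_0:=H(W|Q,\tilde A[T'])=\mathbb E\Psi\big(S\cup(T'\cap\mathcal P)\big)\le H(W|Y^N)+2\kappa\eta\epsilon N.\tag{14}$$

### 6) The Eavesdropper Can Imitate Further Samples

Apply Lemma 1 a second time, to $\tilde A$, with $\Omega=Q$, $t_0=2\eta\epsilon$ and $\kappa^2$ in place of $\delta$. It gives a density $\tau$ with $2\eta\epsilon\le\tau\le\kappa^2\epsilon'$. Let $T$ be a $\tau$-sample, and put
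$$U=\tilde A_T,\qquad O=(Z^N,G,R',T).$$
Draw $U'$ from $P_{U|O}$, independently of everything else given $O$. Then $U$ and $U'$ are exchangeable given $O$, and $O$ determines $Q$ and $\phi$.

Write $\mathbb E[\tilde A|Q,T,U]=\mu(Q,T,U)$, and set
$$m=\mu(Q,T,U),\qquad m'=\mu(Q,T,U'),\qquad v=m-m'.$$
The vector $v$ has entries in $[-1,1]$ and vanishes outside $\mathcal P$. Let $\langle x,y\rangle=\operatorname{av}x_iy_i$. Exchangeability gives
$$\mathbb E\langle v,\phi\rangle=0,\qquad\mathbb E\langle v,m\rangle=\tfrac12\mathbb E\langle v,v\rangle.\tag{15}$$
We pass from $\phi$ to $m$ in four estimates.

*(a)* By (13), $|\mathbb E\langle v,\phi-a-\nu\rangle|\le8\kappa$.

*(b)* The vector $v$ is a function of $L=(Q,T,U,U')$. Since $(G,S,T)$ is independent of $X$ given $\Pi$, we have $I(X;L|\Pi)\le(\epsilon+2\tau)N\le tN/\delta$. The first application of Lemma 1 gives $|\mathbb E\langle v,a-A\rangle|\le\sqrt\delta\le\kappa$.

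*(c)* We show that $|\mathbb E\langle v,\nu\rangle|=O(\kappa)$. Put
$$\Delta(u)=\langle\mu(Q,T,u),\nu\rangle-\frac1{\epsilon'N}\sum_{i\in S}\tilde A_i\nu_i.$$
Given $G$, the vector $\nu$ is independent of $(A,S,T)$. Hence $\epsilon'N\Delta(U)$ is the conditional expectation, given $(Q,T,U,\nu)$, of
$$\sum_i(\epsilon'-1\{i\in S\})\tilde A_i\nu_i.$$
In particular $\mathbb E\Delta(U)=0$, so $\mathbb E\langle v,\nu\rangle=-\mathbb E\Delta(U')$.

Let $y=\pm\kappa/\max|\Phi|$. The sample $S$ is independent of $(\tilde A,\nu)$, and $\mathbb E\,e^{w(\epsilon'-1\{i\in S\})}\le e^{\epsilon'w^2}$ for $|w|\le1$. Jensen's inequality therefore gives
$$\ln\mathbb E\,e^{y\epsilon'N\Delta(U)}\le\kappa^2\epsilon'N.$$

The triples $(Q,T,U')$ and $(Q,T,U)$ have the same law, and $U$ is independent of $\nu$ given $(Q,T)$. So the divergence of the law of $(Q,T,U',\nu)$ from that of $(Q,T,U,\nu)$ equals $I(U';\nu|Q,T)\le\tau N$. The Donsker–Varadhan inequality yields
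$$y\epsilon'N\,\mathbb E\Delta(U')\le\tau N+\kappa^2\epsilon'N\le2\kappa^2\epsilon'N$$
for both signs of $y$. This proves (c).

*(d)* Let $\bar m=\mathbb E[\tilde A|Q,T,U,U']$. The second application of Lemma 1, with $L=U'$, gives $\operatorname{av}\mathbb E|\bar m_i-m_i|\le\kappa$. Since $\mathbb E\langle v,A\rangle=\mathbb E\langle v,\bar m\rangle$, we get $|\mathbb E\langle v,A-m\rangle|\le\kappa$.

Together with (15), these estimates give $\mathbb E\langle v,v\rangle=O(\kappa)$. Hence
$$\operatorname{av}\mathbb E|m_i-m_i'|=O(\sqrt\kappa).\tag{16}$$

### 7) Analysis of Equivocation

Put $\Omega=(Q,T,U')$ and $m''=\mathbb E[\tilde A|\Omega]=\mathbb E[\bar m|\Omega]$. Since $m'$ is a function of $\Omega$, we have $\mathbb E|m_i''-m_i'|\le\mathbb E|\bar m_i-m_i'|$. By (d) and (16), $\operatorname{av}\mathbb E|m_i''-m_i|=O(\sqrt\kappa)$. As $|h_2(x)-h_2(y)|\le2\sqrt{|x-y|}$, it follows that
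$$\operatorname{av}H(\tilde A_i|\Omega)\le\operatorname{av}H(\tilde A_i|Q,T,U)+O(\kappa^{1/4}).$$

Take $T'$ independent of everything in Step 6, and put $U''=\tilde A_{T'}$. The second application of Lemma 1, with $L=(U',T',U'')$, gives
$$\operatorname{av}H(\tilde A_i|\Omega,U,T',U'')\ge\operatorname{av}H(\tilde A_i|Q,T,U)-\kappa^2.$$
By (8), these two bounds imply
$$I(U;U''|\Omega,T')=O(\kappa^{1/4})\,\eta\epsilon N.$$

Since $\tau\ge2\eta\epsilon$, both $H(W|\Omega,U)$ and $H(W|\Omega,T',U'')$ are at most $H_0$. The inequality $H(W)\le H(W|U)+H(W|U'')+I(U;U'')$, conditioned on $(\Omega,T')$, gives
$$H(W|\Omega)\le2H_0+O(\kappa^{1/4})\,\eta\epsilon N.$$

The variable $\Omega$ is generated from $O$ and independent randomness, so $H(W|O)\le H(W|\Omega)$. Finally, $(W,Z^N)\to M\to G$ is a Markov chain and $(R',T)$ is independent of $(W,Z^N,G)$. Therefore
$$H(W|Z^N)\le H(W|O)+I(M;G).$$
With (12) and (14), this proves (9). ∎

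## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[3] L. Lai and H. El Gamal, "The relay-eavesdropper channel: Cooperation for secrecy," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[4] X. Tang, R. Liu, P. Spasojević and H. V. Poor, "Interference assisted secret communication," arXiv:0908.2397.

[5] N. Marina, H. Yagi and H. V. Poor, "Improved rate-equivocation regions for secure cooperative communication," arXiv:1102.3500.

[6] X. He and A. Yener, "Providing secrecy with structured codes: Tools and applications to two-user Gaussian channels," arXiv:0907.5388.

[7] M. Agarwal, "Non-existence of certain kind of finite-letter mutual information characterization for a class of time-invariant Markoff channels," preprint, 2018.

[8] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

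[9] C. T. Li, "First-order theory of probabilistic independence and single-letter characterizations of capacity regions," arXiv:2108.07324.

[10] F. Salek and G. Smith, "A single-letter characterization of the broadcast channel capacity region," arXiv:2612.20853.

[11] R. Etkin and E. Ordentlich, "The degrees-of-freedom of the K-user Gaussian interference channel is discontinuous at rational channel coefficients," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[12] A. Khan, "The capacity of a one-bit MIMO channel almost never has an exact expression: Non-analyticity in the power," arXiv:2612.27133.

[13] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

[14] L. van den Dries and C. Miller, "On the real exponential field with restricted analytic functions," *Israel J. Math.*, vol. 85, 1994.

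[15] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," arXiv:1504.04419.

[16] I. Kontoyiannis and M. Madiman, "Sumset and inverse sumset inequalities for differential entropy and mutual information," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[17] B. Green, F. Manners and T. Tao, "Sumsets and entropy revisited," preprint, 2023.

[18] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[19] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[20] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.
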